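# How Much Independence Does The Average-Case Bound For Shadow Vertices Need?

Claude

*Autonomous unpublished manuscript*

**On a prescribed projection plane, $(1-\varepsilon)n$-wise independent Gaussian restrictions can cast a superpolynomial shadow, while $(3+\varepsilon)n$-wise independence restores Borgwardt's bound**

AMS-Classification: 90C05, 68Q25, 60D05, 60B20

Key-Words: Linear Programming, Average-Case Complexity, Limited Independence

## Abstract

Let $S$ count the shadow vertices of $X=\{x\mid a_1^Tx\le 1,\dots,a_m^Tx\le 1\}\subset\mathbb R^n$ under projection on a prescribed two-dimensional plane. Borgwardt proved that
$$E(S)\le m^{\frac1{n-1}}\cdot n^2\cdot Const.$$
when the $a_i$ are independent and have a common rotation symmetric distribution. We ask how far the hypothesis of independence can be weakened.

For fixed $0<\varepsilon\le\frac14$, large $n$ and $(2+\varepsilon)n\le m\le n/\varepsilon$, we construct random vectors $a_1,\dots,a_m$ such that any $(1-\varepsilon)n$ of them are exactly independent and standard Gaussian, and yet
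$$S\ge 2^{\,n^{1/200}}\qquad\text{with probability } 1-o(1).$$
The shadow vertex algorithm then makes that many pivot steps. The joint distribution is adapted to the plane.

Conversely, $(3+\varepsilon)n$-wise independence implies Borgwardt's bound for large $n$, all $m$ and all rotation symmetric distributions, with a constant depending on $\varepsilon$. So the order of independence needed for his theorem is linear in $n$, and we determine it up to a factor $3+o(1)$.

## 1 Shadow vertices and the role of independence

We study linear programs
$$\text{maximize } v^Tx\quad\text{subject to } a_1^Tx\le1,\dots,a_m^Tx\le 1,\qquad x\in\mathbb R^n,\ m\ge n\ge2, \tag{1}$$
with feasible polyhedron $X$. Given a second vector $u$, the *shadow* of $X$ is its orthogonal projection on $\operatorname{lin}(u,v)$. A *shadow vertex* is a vertex of $X$ whose image is a vertex of the shadow, and $S$ is their number. The shadow vertex algorithm turns the objective from $u$ to $v$ and follows the optimum. It makes one pivot step for each edge of the shadow whose outer normal lies between $u$ and $v$.

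In the rotation symmetry model (RSM), the $a_i$ are independent and have a common rotation symmetric distribution $\mu$ on $\mathbb R^n\setminus\{0\}$. Write $E^\mu_{m,n}(S)$ for the expectation of $S$ in this model. Improving his bounds of 1982 and 1987, Borgwardt (1999, Theorem 1 and Corollary 2) showed that
$$E^\mu_{m,n}(S)\le m^{\frac1{n-1}}\cdot n^2\cdot Const. \tag{2}$$
for all $\mu$ and all $m\ge n$, whether $u,v$ are random or fixed.

The right side of (2) cannot be lowered in general, since the uniform distribution on the sphere attains it as $m\to\infty$. There is more room in the hypothesis. Borgwardt's starting formula (33) is an integral over only $n$ restrictions. The other $m-n$ enter through a single factor, the probability that a given basic solution is feasible. One may therefore hope that (2) survives when only small groups of restrictions are independent.

**Definition 1**
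The vectors $a_1,\dots,a_m$ are *$k$-wise independent with distribution $\mu$* if any $k$ or fewer of them are independent and each has distribution $\mu$. If $(u,v)$ is random, we also require each such group to be independent of $(u,v)$. We always take $u,v$ linearly independent.

Our main result shows that groups of size almost $n$ are not enough.

**Theorem 1**
*Fix $0<\varepsilon\le\frac14$. Let $n$ be large, let $(2+\varepsilon)n\le m\le n/\varepsilon$, and let $u,v$ be fixed vectors enclosing an angle of at least $\varepsilon$. Then there is a joint distribution of $a_1,\dots,a_m$, with a density and depending on $u,v$, such that:*

1. *the $a_i$ are $\lfloor(1-\varepsilon)n\rfloor$-wise independent standard Gaussian vectors;*
2. *with probability $1-o(1)$ as $n\to\infty$, $X$ is bounded and the shadow vertex algorithm makes at least $2^{\,n^{1/200}}$ pivot steps between the optima for $u$ and $v$. In particular $S\ge 2^{\,n^{1/200}}$.*

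One may also draw Gaussian $u,v$ first and apply the theorem conditionally. Then $u$, $v$ and any $\lfloor(1-\varepsilon)n\rfloor$ restrictions have exactly the joint distribution that the RSM prescribes.

In the other direction, three times as much independence suffices.

**Theorem 2**
*Let $\mu$ be rotation symmetric, let $k\ge 3n+2$, and put $D=\lfloor (k-n)/2\rfloor$. If $a_1,\dots,a_m$ are $k$-wise independent with distribution $\mu$, then*
$$E(S)\le\Big(2+\frac n{D-n}\Big)\max_{n\le m'\le m}E^\mu_{m',n}(S)\le \Big(2+\frac n{D-n}\Big)\, m^{\frac1{n-1}}\cdot n^2\cdot Const.$$

The factor in parentheses is $n+2$ for $k=3n+2$, and it is $3$ for $k=5n$. If we may choose $\mu$, the restriction $m=O(n)$ in Theorem 1 disappears.

**Corollary 1**
*Let $\varepsilon,u,v$ be as in Theorem 1 and let $n$ be large. For every $m\ge3n$ there are a rotation symmetric $\mu$ and $\lfloor(1-\varepsilon)n\rfloor$-wise independent vectors with distribution $\mu$ for which $S\ge2^{\,n^{1/200}}$ with probability $1-o(1)$.*

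To our knowledge, shadow sizes under limited independence have not been studied before. The RSM results of Küfer (1995) and of Bonnet, Dadush, Grupel, Huiberts and Livshyts (2021) assume mutually independent restrictions. Smoothed analysis, from Spielman and Teng (2004) to Bach and Huiberts (2025), drops rotation symmetry but keeps mutually independent noise. Exponential shadows are known from Murty (1980), Goldfarb (1994) and Gärtner, Helbling, Ota and Takahashi (2013). Black and Xue (2026) obtain them for all auxiliary objectives at once. These examples are deterministic and highly structured. Theorem 1 hides such a structure in data whose marginals are those of the RSM.

The analogous question has a history for other algorithms. Five-wise independence suffices for linear probing and four-wise independence does not (Pagh, Pagh and Ružić (2009), Pătraşcu and Thorup (2016)). Mulmuley (1996) showed that bounded independence suffices for many randomized geometric algorithms in fixed dimension. Theorem 2 is in that spirit and is the easier of our results. It rests on an inequality found in Benjamini, Gurel-Gurevich and Peled (2012).

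The proof of Theorem 1 has two parts. Sections 2 to 4 show that a typical Gaussian matrix becomes a hard instance after a very small change within a fixed subspace of low dimension. Section 5 moves the probability mass onto these hard instances in a way that no $(1-\varepsilon)n$ rows can detect.

Hiding structure at high frequencies is familiar from Sherstov (2013) and from Bruna, Regev, Song and Tang (2021). Their target sets are periodic, whereas ours is not. The last step, from approximate to exact independence, follows Alon, Goldreich and Mansour (2003).

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mathbf 1$ for a vector of ones. The letters $c,C$ denote positive constants that depend only on $\varepsilon$ and may change from line to line. "With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$, uniformly in the admitted $m$.

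## 2 Basics of the construction

This section defines the hard instances and collects the tools for finding them. Through Section 5 we keep the assumptions of Theorem 1 and put
$$j=\lceil n^{1/200}\rceil,\qquad J=j^9\sim n^{0.045}.$$
After a rotation, $\operatorname{lin}(u,v)=\operatorname{lin}(e_1,e_2)$ and $e_1$ bisects the angle between $u$ and $v$. Let $A$ be the $m\times n$ matrix with rows $a_i^T$.

**Definition 2**
Consider the matrices $A$ for which $X$ is bounded and the shadow has at least $2^j$ edges whose outer normals make an angle less than $\varepsilon/2$ with $e_1$. Let $\mathcal H$ be the interior of this set.

A nondegenerate $A\in\mathcal H$ has the properties in part 2 of Theorem 1. Our first goal is the following statement.

**Proposition 1**
*There is a linear space $\mathcal S$ of $m\times n$ matrices, of dimension at most $CJ$, whose members vanish outside the first $J+3$ columns and which has this property. If $A$ has independent standard Gaussian entries, then w.h.p.*
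$$A+\Delta\in\mathcal H\quad\text{for some }\Delta\in\mathcal S\text{ with }|\Delta|\le n^{-0.65}.$$

To describe the shadow, write $A=[\,b,\ d,\ \Xi\,]$, where $b,d$ are the first two columns and $\Xi$ has rows $\xi_i^T$. Put $N=n-1$, and let $M=[\,\mathbf 1,\ \Xi\,]$, an $m\times N$ matrix with rows $M_i$. We modify $A$ only in the form
$$A(\beta,z)=[\,b+\beta,\ d,\ \Xi-\mathbf 1z^T\,],\qquad \beta\in\mathbb R^m,\ z\in\mathbb R^{n-2}.$$
With this matrix we associate a dual pair of parametric programs:
$$\psi(s)=\max\{(b+\beta+sd)^T\lambda\mid \lambda\ge0,\ M^T\lambda=(1,z)\}=\min\{(1,z)^T\pi\mid M\pi\ge b+\beta+sd\}. \tag{3}$$
The entries of $M\pi-b-\beta-sd$ are the *slacks*. A basis is *strictly optimal* at $s$ if its basic variables $\lambda_i$ and its nonbasic slacks are all positive.

For $x^1>0$, the point $x^1\cdot(1,s,-w)$ is feasible for $A(\beta,z)$ exactly when $\pi=(1/x^1-z^Tw,\ w)$ is feasible in (3). Hence $(x^1,sx^1)$ lies in the shadow exactly when $x^1\psi(s)\le1$. This gives a criterion for membership in $\mathcal H$.

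**Remark 1**
Suppose a basis with basic solution $\lambda$ is strictly optimal at some $s$ with $\psi(s)>0$. Then it yields an edge of the shadow with outer normal $((b+\beta)^T\lambda,\ d^T\lambda)$. Different such bases yield different edges, because a strictly optimal solution is the only optimum. These conditions, and the boundedness of $X$, persist under small changes of the matrix. □

The hard object that we shall insert is a Klee–Minty cube. Gärtner et al. (2013) showed that such cubes have exponential shadows. We need a version that tolerates errors.

Take $2j$ variables $\lambda_i^+,\lambda_i^-\ge0$, and put $x_0=0$ and $x_i=\lambda_i^+-\lambda_i^-$. Define a $j\times 2j$ matrix $H$ and vectors $h,\ell$ by
$$(H\lambda)_i=\lambda_i^++\lambda_i^-+\tfrac13x_{i-1},\qquad h^T\lambda=2x_j,\qquad \ell^T\lambda=-\tfrac23\sum_{i=1}^{j-1}9^{\,i+1-j}x_i .$$
For $\sigma\in\{+,-\}^j$, let $U_\sigma$ be the index set of the variables $\lambda_i^{\sigma_i}$, and let $H_\sigma$ consist of the corresponding columns.

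**Lemma 1**
*Let $j$ be large, and let $H',h'$ differ from $H,h$ by at most $20^{-j}$ in each entry. Then for every $\sigma$ the matrix $H'_\sigma$ is invertible and $(H'_\sigma)^{-1}\mathbf 1>0$. Moreover, there are $s_\sigma\in\mathbb R$ and $\theta_\sigma\in\mathbb R^j$ such that $H'^T\theta_\sigma-s_\sigma h'+\ell$ is zero on $U_\sigma$ and positive elsewhere.*

*Proof*
First take $H'=H$ and $h'=h$. The basic solution of $H\lambda=\mathbf 1$ on $U_\sigma$ satisfies $x_i=\sigma_i(1-x_{i-1}/3)$, so its basic variables lie in $[\frac12,\frac32]$. The value $x_j$ determines $\sigma_j$ and $x_{j-1}$, and hence all of $\sigma$. Thus the $2^j$ values of $x_j$ are different multiples of $3^{1-j}$.

Iterating $x_i^2=1-\frac23x_{i-1}+\frac19x_{i-1}^2$ shows that $x_j^2-\ell^T\lambda$ is the same at all these solutions. There the objective $(sh-\ell)^T\lambda$ therefore equals $-(x_j-s)^2$ plus a term independent of $\sigma$.

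Let $s_\sigma$ be the value of $x_j$ for $\sigma$, and let $\theta_\sigma$ be the basic dual solution at $s_\sigma$. Changing one sign of $\sigma$ loses at least $9^{1-j}$ in the objective, while the entering variable is at most $\frac32$. So every nonbasic slack is at least $9^{-j}$.

Finally, $\|H_\sigma^{-1}\|\le\frac32$. Passing to $H',h'$ thus changes the basic solutions and the slacks by $O(j^2\,20^{-j})$, which preserves their signs. □

We use four known facts about a $p\times q$ matrix $G$ with independent standard Gaussian entries, where $p\ge q$.

- **(G1)** With probability at least $1-2e^{-\tau^2/2}$, all singular values of $G$ lie within $\sqrt q+\tau$ of $\sqrt p$ (Davidson and Szarek (2001)).
- **(G2)** As $p\to\infty$, with probability tending to $1$ we have $\min_{|\theta|=1}|(G\theta)_+|\ge\sqrt{p/2}-\sqrt q-o(\sqrt p)$, where $(\cdot)_+$ is the positive part. This is the min-max inequality of Gordon (1988) together with Gaussian concentration.
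- **(G3)** If $p=q$ and $l\le p/2$, the $l$-th smallest singular value of $G$ is at most $Cl/\sqrt p$, with probability at least $1-Ce^{-cl^2}$ (Szarek (1991)).
- **(G4)** If $q\ge\varepsilon p/2$ and $p\to\infty$, then with probability tending to $1$ every $\lambda$ with $G^T\lambda=0$ satisfies $|\lambda|\le Cp^{-1/2}\sum_i|\lambda_i|$ (Kashin (1977)).

Representing a random subspace as the range of a Gaussian matrix, we obtain one more fact from (G1).

- **(G5)** Let $F\subset\mathbb R^p$ be a uniformly random subspace and $E$ a fixed one, with $\dim E\ge4\dim F\to\infty$. Then with probability tending to $1$, orthogonal projection on $E$ multiplies the length of every vector of $F$ by a factor between $c\sqrt{\dim E/p}$ and $C\sqrt{\dim E/p}$.

## 3 Producing a highly degenerate optimum

In Sections 3 and 4 the entries of $A$ are independent and standard Gaussian. The task of this section is to choose small $z$ and $\beta$ so that many basic variables and many slacks vanish at once.

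We start from (3) with $s=0$, $\beta=0$, $z=0$. The following lemma is proved in the Appendix.

**Lemma 2**
*Let $1\le L\le\sqrt n$. W.h.p. this program has a strictly optimal basis $B$, with solutions $\lambda$ and $\pi=(t,w)$, such that:*

*(a) $c\le t\le C$, $|w|\le C$ and $|\lambda|\le C/\sqrt n$;*

*(b) at least $L$ indices $i\in B$ satisfy $\lambda_i\le CLn^{-2}\ln n$;*

*(c) $M_B$ has at least $n^{0.6}$ singular values below $Cn^{0.1}$.*

Let $c_1\in(0,1)$ be the constant obtained in Step 3 below. It depends only on the constants in (a). Put
$$J_1=\lceil 4J/c_1\rceil,\qquad L=200J_1 .$$
Choose uniformly random subspaces $F\subset\mathbb R^{n-2}$ of dimension $J+1$ and $R\subset\mathbb R^m$ of dimension $J_1+J+3$, independently of each other and of $A$.

For a subset $B_0\subset B$ with $N-J$ elements, define
$$V=\{(s,\pi')\mid M_i\pi'=sd_i\ \text{ for } i\in B_0\},\qquad g_i(s,\pi')=M_i\pi'-sd_i . \tag{4}$$
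Then $\dim V=J+1$, and the linear form $s$ is not identically zero on $V$.

**Proposition 2**
*W.h.p. there are $\beta^*\in R$, $z^*\in F$, a set $B_0$ as above, and a set $T$ of $J_1$ indices outside $B$, such that:*

*(i) $|\beta^*|+\sqrt m\,|z^*|\le CJn^{-0.7}\ln n$.*

*(ii) Some $\lambda^*\ge0$ with support $B_0$ satisfies $M^T\lambda^*=(1,z^*)$, $(b+\beta^*)^T\lambda^*\ge c$ and $d^T\lambda^*=o(1)$. The space $\{0\}\times F$ and the rows $M_i$, $i\in B_0$, together span $\mathbb R^N$.*

*(iii) For some $\pi^*$, the vector $M\pi^*-b-\beta^*$ is zero on $B\cup T$ and positive elsewhere. The map $(\pi',\beta)\mapsto(M\pi'-\beta)_{B\cup T}$, defined on $\mathbb R^N\times R$, is onto.*

*(iv) On an enlarged probability space one can select $3J$ indices in $T$ with this property. Given a σ-field that determines $V$ and these indices, their forms $g_i|_V$ are independent and have a common centred nondegenerate Gaussian distribution.*

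*Proof*
By Lemma 2(c), each of the maps $z\mapsto M_B^{-T}(0,z)$ and $\beta\mapsto M_B^{-1}\beta_B$ has at least $n^{0.6}-1$ singular values above $cn^{-0.1}$. Apply (G5) to the span of the corresponding right singular vectors. W.h.p.
$$|z|\le Cn^{0.3}\,|M_B^{-T}(0,z)|\quad(z\in F),\qquad |\beta|\le Cn^{0.3}\,|M_B^{-1}\beta_B|\quad(\beta\in R). \tag{5}$$

**Step 1: making $J$ basic variables vanish.** Put
$$W=\{\omega\in\mathbb R^B\mid \lambda^T\omega=0,\ M_B^T\omega\in\{0\}\times F\}.$$
Almost surely this is a $J$-dimensional subspace of $\{\mathbf 1,\lambda\}^\perp$.

Given $B$ and $\lambda$, it is uniformly distributed there. To see this, fix an index set $B$ and multiply $A_B$ on the left by an orthogonal matrix $O$ with $O\mathbf 1=\mathbf 1$. This preserves the distribution of $A$, the basic dual solution and all slacks. It sends $(\lambda,W)$ to $(O\lambda,OW)$. The only further condition for optimality is $\lambda\ge0$, which involves $\lambda$ alone.

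So we may write $W=\Pi G\,\mathbb R^J$, where $G$ is an independent $N\times J$ Gaussian matrix and $\Pi$ is the projection on $\{\mathbf 1,\lambda\}^\perp$. Let $I$ index the $L$ smallest basic variables. By (G1), w.h.p. $\|G\|\le C\sqrt n$ and $\|G-\Pi G\|\le2\sqrt J$. By (G2), for all unit vectors $\theta$,
$$|(-\Pi G\theta)_{I,+}|\ \ge\ \sqrt{L/2}-3\sqrt J-o(\sqrt L)\ \ge\ \sqrt L/3 ,$$
where the subscript denotes the positive part restricted to $I$. Hence every $\omega\in W$ has a coordinate $i\in I$ with $\omega_i\le-c|\omega|/\sqrt n$. By Lemma 2(b), the polyhedron $\{\omega\in W\mid\lambda+\omega\ge0\}$ lies in the ball of radius $CJn^{-3/2}\ln n$.

Almost surely this polytope is simple. Choose a vertex $\omega^*$ by a rule that uses only $M_B$ and $F$. Put $\lambda^*=\lambda+\omega^*$ and $z^*=\Xi_B^T\omega^*$, and let $B_0$ be the support of $\lambda^*$. Then (5) gives the bound on $z^*$ in (i).

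Since $\omega^*$ is a vertex, restriction to the $J$ coordinates in $B\setminus B_0$ maps $W$ onto $\mathbb R^J$. This proves the spanning statement in (ii). Also $|\lambda^*|\le C/\sqrt n$, and $d$ is independent of $\lambda^*$. So $d^T\lambda^*=o(1)$ w.h.p.

**Step 2: making $J_1$ slacks vanish.** Condition on $B,A_B,F,R$. The rows outside $B$ are then independent Gaussian vectors, each conditioned only on
$$y_i:=t+\xi_i^Tw-b_i\ge0 .$$
By Lemma 2(a), each $y_i$ has density at least $c$ on $[0,1]$. So w.h.p. the $L$ smallest of these slacks are at most $Ln^{-1}\ln n$. Let $I'$ index them.

Now condition also on all $y_i$. The vectors $(d_i,\xi_i)$, $i\notin B$, remain independent and Gaussian. Here $d_i$ is standard and independent of $\xi_i$, while $\xi_i$ has
$$\text{mean }\ -\frac{t-y_i}{1+|w|^2}\,w\qquad\text{and covariance }\ \mathrm{Id}-\frac{ww^T}{1+|w|^2}. \tag{6}$$

Consider the $\beta\in R$ for which $M_B^{-1}\beta_B$ has the form $(0,w_\beta)$, with $w_\beta$ orthogonal to $w$ and to $w'$ for every $(s,t',w')\in V$. These are at most $J+3$ linear conditions. Fix a $J_1$-dimensional space $R'$ of such $\beta$.

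By (5), $\beta\mapsto w_\beta$ is injective on $R'$. By (6), the restrictions of the $\xi_i$ to its image are standard Gaussian and are independent of the forms $g_i|_V$.

Replacing $b$ by $b+\beta$, with $\beta\in R'$, changes the nonbasic slacks to $y_i+\xi_i^Tw_\beta-\beta_i$. Since $R$ was chosen independently of $I'$, (G5) and (5) give w.h.p.
$$|\beta_{I'}|\le C\sqrt{L/n}\,|\beta|=o(\sqrt L)\,|w_\beta|\qquad(\beta\in R').$$
By (G2), also $|(-\Xi_{I'}w_\beta)_+|\ge\frac12\sqrt L\,|w_\beta|$ on $R'$. So for each $\beta\in R'$ some $i\in I'$ has $\xi_i^Tw_\beta-\beta_i\le-|w_\beta|/3$.

Consequently, the $\beta\in R'$ that keep all slacks nonnegative form a polytope on which
$$|w_\beta|\le CJn^{-1}\ln n,\qquad |\beta|\le CJn^{-0.7}\ln n .$$
It is almost surely simple. Choose a vertex $\beta^*$ by a rule that uses only this polytope, and let $T$ index the $J_1$ slacks that vanish there. This completes (i). It also completes (ii), because $(b+\beta^*)^T\lambda^*=t+o(1)$.

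For the surjectivity in (iii), note that $\pi'$ can produce any values on $B$. The pairs $(M_B^{-1}\beta_B,\beta)$ with $\beta\in R'$ give zero on $B$ and, since $\beta^*$ is a vertex, any values on $T$.

**Step 3: the distribution of the forms.** Condition further on the restrictions of the $\xi_i$ used in Step 2. This determines $T$ and does not change the distribution of the $g_i|_V$. For $i\in T$ we have w.h.p. $y_i\le|\xi_i||w_{\beta^*}|+|\beta^*|\le1$.

Averaging the equations of $V$ with the weights $\lambda^*$ gives $t'=s\,d^T\lambda^*-z^{*T}w'$ for $(s,t',w')\in V$. We may therefore identify $V$ with a space of pairs $(s,w')$, on which
$$g_i=(\xi_i-z^*)^Tw'-s\,(d_i-d^T\lambda^*).$$
By (6) and Lemma 2(a), these forms have a common covariance bounded below by $c\cdot\mathrm{Id}$. For $i\in T$ their means are bounded and lie in one two-dimensional space. In suitable coordinates they thus have identity covariance and means $\bar g_i$ in a fixed plane, with $|\bar g_i|\le C$.

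Let $\Gamma_0$ be the centred Gaussian distribution with variance $\frac12$ in this plane and variance $1$ orthogonal to it. With $x$ denoting the component in the plane, the density of $g_i$ relative to $\Gamma_0$ is
$$\tfrac12\exp\big(\tfrac12|x+\bar g_i|^2-|\bar g_i|^2\big)\ \ge\ \tfrac12e^{-C^2}=:c_1 .$$
So each $g_i$ can be generated by tossing a coin with success probability $c_1$ and, on success, drawing from $\Gamma_0$. W.h.p. at least $3J$ of the $J_1$ coins succeed. Conditioning on the coins proves (iv). □

## 4 Insertion of the cube

The degenerate optimum offers exponentially many ways to select a subsystem of its restrictions. We first show that one of these subsystems is almost exactly the cube of Lemma 1.

**Lemma 3**
*Let $V$ have dimension $J+1$, and let $g_0\neq0$ be a fixed linear form on $V$. Let $g_i$, $i\in U\cup K_0$, be independent forms with a common centred nondegenerate Gaussian distribution. Here $U$ and $K_0$ are disjoint, of sizes $2j$ and $2J$.*

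*Then w.h.p. there are a set $K\subset K_0$ of size $J-j$, a number $\kappa>0$, and linear coordinates $(\kappa g_0,\theta)\in\mathbb R\times\mathbb R^j$ on $V_K=\{g_i=0\text{ for }i\in K\}$ in which*
$$(g_i)_{i\in U}=H'^T\theta-\kappa g_0\,h' ,$$
*with $H',h'$ as in Lemma 1.*

*Proof*
Choose the scalar product that makes the $g_i$ standard. After a random rotation and a random positive scaling of $g_0$, we may treat $g_0$ as a further independent standard Gaussian form. Put $p=j+1$ and $q=2j+1$. Let $\mathcal L_K\subset\mathbb R^q$ be the image of $V_K$ under $(g_0,(g_i)_{i\in U})$. It is a uniformly distributed $p$-dimensional subspace.

Let $\mathcal U$ be the set of ranges of those $q\times p$ matrices that are entrywise within $21^{-j}$ of the matrix of $(s,\theta)\mapsto(s,\ H^T\theta-sh)$. The range of a Gaussian matrix is uniformly distributed, so
$$\varpi:=P(\mathcal L_K\in\mathcal U)\ge(c\,21^{-j})^{pq}\ge e^{-Cj^3}.$$
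If $\mathcal L_K\in\mathcal U$, we take the scaled $g_0$ as the new first coordinate. This changes the entries by $O(21^{-j})$ and gives the assertion. It remains to show that w.h.p. the number $Z$ of such sets $K$ is positive.

Let $K,K'$ satisfy $a:=\#(K\setminus K')\ge J/10$. Condition on the forms indexed by $K\cap K'$, by $U$ and by $0$. On $V_{K\cap K'}$, the forms indexed by $0$ and $U$ make up a $q\times(p+a)$ Gaussian matrix $G$. The spaces $V_K$ and $V_{K'}$ are independent uniform $p$-dimensional subspaces of $V_{K\cap K'}$. So $\mathcal L_K$ and $\mathcal L_{K'}$ are conditionally independent, and each is distributed as the span of $p$ independent vectors with distribution $N(0,GG^T)$.

Let $\chi$ be the ratio of the largest to the smallest singular value of $G$. The density of $N(0,GG^T)$ is at most $\chi^q$ times that of $N(0,\|G\|^2\mathrm{Id})$. Hence each of the two events has conditional probability at most $\chi^{pq}\varpi$.

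By (G1), $\chi\le1+Cj^2/\sqrt J$ except with probability $2e^{-j^4/2}$. Since $J=j^9$, this gives $\chi^{2pq}=1+o(1)$, and
$$P(\mathcal L_K\in\mathcal U,\ \mathcal L_{K'}\in\mathcal U)\le(1+o(1))\varpi^2+2e^{-j^4/2}=(1+o(1))\varpi^2 .$$
By the hypergeometric tail bound, the pairs with $a<J/10$ form a fraction at most $e^{-cJ}=o(\varpi^2)$ of all pairs. Thus $E(Z^2)\le(1+o(1))E(Z)^2$, and $Z>0$ w.h.p. □

*Proof of Proposition 1*
Apply Lemma 3 to the forms of Proposition 2(iv), with $g_0=s$. We obtain disjoint sets $U,K\subset T$. Put $B_\sigma=B_0\cup K\cup U_\sigma$.

The rows $M_i$ with $i\in B_0\cup K$ have the kernel $V_0=\{\pi'\mid(0,\pi')\in V_K\}$. On $V_0$, the vector $\theta$ is a system of coordinates and $M_U\pi'=H'^T\theta$. So all $2^j$ sets $B_\sigma$ are bases. We make each of them strictly optimal for some $s$, using a parameter $\tau>0$ that is taken sufficiently small once all data are fixed.

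**Basic variables.** By (ii) there are $z_1,z_2\in F$ such that

- $(0,z_1)-\sum_{i\in K}M_i$ is a linear combination of the $M_i$ with $i\in B_0$;
- $(0,z_2)^T\pi'=\mathbf 1^T\theta$ on $V_0$.

Put $z=z^*+\tau z_1+\tau^2z_2$. The basic solution for $B_\sigma$ then equals
$$\lambda^*+O(\tau)\ \text{ on }B_0,\qquad \tau+O(\tau^2)\ \text{ on }K,\qquad \tau^2(H'_\sigma)^{-1}\mathbf 1\ \text{ on }U_\sigma .$$
By Lemma 1 it is positive.

**Slacks.** By (iii) there are $\beta\in R$ and $\pi^0$, within $O(\tau)$ of $\beta^*$ and $\pi^*$, for which $M\pi^0-b-\beta$ equals
$$0\ \text{ on }B_0\cup K,\qquad \tau^2\ell\ \text{ on }U,\qquad \tau\ \text{ on the rest of }B\cup T .$$
Outside $B\cup T$ its entries stay positive and bounded away from $0$ as $\tau\to0$.

Add to $(0,\pi^0)$ the element of $V_K$ with coordinates $\tau^2(s_\sigma,\theta_\sigma)$. The slacks on $B_0\cup K$ remain zero. Those on $U$ become $\tau^2(H'^T\theta_\sigma-s_\sigma h'+\ell)$, and all others change by $O(\tau^2)$. By Lemma 1, $B_\sigma$ is strictly optimal at $s=\tau^2s_\sigma/\kappa$.

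**Conclusion.** As $\tau\to0$, all these basic solutions tend to $\lambda^*$. By (ii), the values of $\psi$ are positive and the normals in Remark 1 make an angle $o(1)$ with $e_1$. By (i), $|A(\beta,z)-A|\le n^{-0.65}$.

Since $m\ge(2+\varepsilon)n$, (G2) gives $|(Ax)_+|\ge c\sqrt n\,|x|$ for all $x$, w.h.p. So the modified polyhedron is bounded, and $A(\beta,z)\in\mathcal H$.

By Fubini's theorem we can fix $R$ and $F$ so that this conclusion holds w.h.p. over $A$. A rotation of the last $n-2$ coordinates preserves both $\mathcal H$ and the distribution of $A$. So we may assume that $F$ is spanned by the first $J+1$ unit vectors of $\mathbb R^{n-2}$. Now take $\mathcal S=\{[\,\beta,\ 0,\ -\mathbf 1z^T\,]\mid\beta\in R,\ z\in F\}$. □

## 5 Hiding the modification

We now turn Proposition 1 into a distribution. Put $k=\lfloor(1-\varepsilon)n\rfloor$. Write $A=[\,Z,\ Y\,]$, where $Z$ consists of the first $J+3$ columns. Let $\Pi_Y$ be the projection of $\mathbb R^m$ on the orthogonal complement of the columns of $Y$.

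Adding linear combinations of the columns of $Y$ to those of $Z$ is a change of variables that leaves $x^1$ and $x^2$ alone. So it does not change the shadow, and
$$[\,Z,\ Y\,]\in\mathcal H\iff[\,\Pi_YZ,\ Y\,]\in\mathcal H . \tag{7}$$
The next lemma implies that $k$ rows of $Z$ leave every direction of $\Pi_YZ$ uncertain by a constant amount. This is where we need $k<n$.

**Lemma 4**
*There is a constant $c_2>0$ such that, w.h.p., every set $O$ of at most $k$ rows and every $\omega$ with $Y^T\omega=0$ satisfy $|\omega_{O^c}|\ge c_2|\omega|$.*

*Proof*
We may assume $\|Y\|\le C\sqrt n$. For each $O$ take a $\kappa$-net of the unit sphere of $\mathbb R^O$ with at most $(3/\kappa)^k$ points. For a net point $x$,
$$P\big(|Y_O^Tx|\le2C\kappa\sqrt n\big)\le(C'\kappa)^{n-J-3}.$$
For a small constant $\kappa$ we have $2^m(3/\kappa)^k(C'\kappa)^{n-J-3}\to0$. So w.h.p. $|Y_O^Tx|\ge C\kappa\sqrt n\,|x|$ for all $O$ and all $x$. The identity $Y_O^T\omega_O=-Y_{O^c}^T\omega_{O^c}$ now gives $\kappa|\omega_O|\le|\omega_{O^c}|$. □

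Gaussian smoothing of constant width conceals a rearrangement of mass inside very small cubes, once its low frequencies have been corrected. The following lemma makes this precise. Its proof is in the Appendix.

**Lemma 5**
*Let $r\le CJ$, and divide $\mathbb R^r$ into a grid of cubes of side $\delta=n^{-0.6}$. Let $\gamma$ be the density of $N(0,c_2^2\,\mathrm{Id})$. There are an integrable function $\phi$ and a number $\eta=o(1)$ with this property. If $\varrho\ge0$ has mean value $1$ on every cube, then*
$$\nu=1+(1-\eta)(\varrho-\varrho*\phi)$$
*satisfies everywhere*
$$\nu\ge(1-\eta)\varrho\qquad\text{and}\qquad|\nu*\gamma-1|\le\exp(-cn^{1.01}).$$

*Proof of Theorem 1*
We keep $Y$ Gaussian and define the conditional distribution of $Z$ by a density relative to the Gaussian one. All expectations below refer to the Gaussian distribution. If $Y$ violates Lemma 4, we use the density $1$. So fix a $Y$ that satisfies it.

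**Moving the mass.** Regard $\mathcal S$ as a space of $m\times(J+3)$ matrices. Decompose $\Pi_YZ$ orthogonally as $(\vartheta,\vartheta')$, where $\vartheta\in\Pi_Y\mathcal S\cong\mathbb R^r$. By (7), for each $\vartheta'$ the set $\mathcal H$ defines an open set $\mathcal H_{\vartheta'}\subset\mathbb R^r$.

If the interior of a grid cube $Q$ meets $\mathcal H_{\vartheta'}$, define $\varrho$ on $Q$ as the multiple of the indicator of $Q\cap\mathcal H_{\vartheta'}$ that has mean value $1$. On the other cubes put $\varrho=1$. Let $\nu$ be given by Lemma 5, and set $f(Z)=\nu(\vartheta)$. These explicit definitions are measurable in $(Z,Y)$.

Except with probability $O(rn^{-0.05})=o(1)$, the point $\vartheta$ is farther than $n^{-0.65}$ from the boundary of its cube. By Proposition 1 and (7), this cube therefore meets $\mathcal H_{\vartheta'}$ w.h.p. Also $|\vartheta|\le J$ w.h.p., and on cubes in that region the Gaussian density is constant up to a factor $1+o(1)$. Averaging over $Z$ and $Y$, we get
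$$E\big(f\cdot 1_{\mathcal H}\big)\ge(1-\eta)\,E\big(\varrho\cdot 1_{\mathcal H}\big)\ge1-o(1). \tag{8}$$

**Approximate independence.** Fix a set $O$ of at most $k$ rows, and condition on $Z_O$. By Lemma 4, $\Pi_YZ$ is then Gaussian with variance at least $c_2^2$ in every direction of the space in which it takes values. It is thus the sum of an $N(0,c_2^2\,\mathrm{Id})$ vector in $\Pi_Y\mathcal S$ and an independent remainder. Lemma 5 gives, for all values of $Z_O$,
$$|E(f\mid Z_O)-1|\le\exp(-cn^{1.01}). \tag{9}$$

**Exact independence.** Take the part of order at most $k$ in the Hoeffding decomposition of $f-1$:
$$f_{\rm low}=\sum_{\#O\le k}\ \sum_{O'\subset O}(-1)^{\#(O\setminus O')}\,E(f-1\mid Z_{O'}).$$
It satisfies $E(f_{\rm low}\mid Z_O)=E(f-1\mid Z_O)$ whenever $\#O\le k$. The double sum has at most $3^m$ terms, and $m\le n/\varepsilon$. So (9) yields $|f_{\rm low}|\le1/n$. Put
$$\tilde f=\frac{f-f_{\rm low}+1/n}{1+1/n}.$$
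Then $\tilde f\ge f/(1+1/n)\ge0$, and $E(\tilde f\mid Z_O)=1$ whenever $\#O\le k$.

Hence $\tilde f$ is a probability density under which any $k$ rows of $Z$ are standard Gaussian, independent of each other and of $Y$. This proves part 1. By (8), $A\in\mathcal H$ with probability $1-o(1)$ under the new distribution. That distribution has a density, so the instance is almost surely nondegenerate. This proves part 2. □

*Proof of Corollary 1*
Let $\mu$ be the distribution of $\rho G$, where $G$ is a standard Gaussian vector. The independent factor $\rho$ equals $1$ with probability $3n/m$, and equals a small number $\rho_0>0$ otherwise.

Draw the factors $\rho_1,\dots,\rho_m$ independently. W.h.p. between $(2+\varepsilon)n$ and $4n$ of them equal $1$. In that case, generate those rows by Theorem 1. Generate all other rows independently, and do so for all rows in the remaining case. The result is $k$-wise independent with distribution $\mu$.

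If $\rho_0$ is small enough in terms of $m$ and $n$, then w.h.p. the short rows cut off no vertex of the polytope defined by the others. So its shadow vertices survive. □

## 6 The upper bound under limited independence

The purpose of this section is to prove Theorem 2. We bound the probability that a basic solution is feasible by a mixture of the corresponding probabilities for fully independent samples of smaller sizes.

**Lemma 6**
*Let $\chi_1,\dots,\chi_p$ be $2D$-wise independent indicator variables with mean $q<1$, where $p\ge2D\ge2$. Then*
$$P(\chi_1=\dots=\chi_p=0)\le(1-q)^p+\sum_{l=D}^p w_l\,(1-q)^l,\qquad w_l=\binom{l-1}{D-1}\Big/\binom pD .$$

*Proof*
Call the probability $P_0$. We may assume $q>0$. Put
$$\Phi=\sum_{\#O\le D}\ \prod_{i\in O}\frac{q-\chi_i}{1-q},\qquad \Phi_0=\sum_{i=0}^D\binom pi\Big(\frac q{1-q}\Big)^i .$$
By $2D$-wise independence, $E(\Phi^2)=\Phi_0$. When all $\chi_i$ vanish, $\Phi=\Phi_0$. Hence $P_0\le1/\Phi_0$, which is the known bound (Benjamini et al. (2012)).

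Let $\Lambda$ be binomial with parameters $p$ and $q$. The bound can be written as
$$P_0\cdot P(\Lambda\le D)\le(1-q)^p .$$
Keeping only the term $i=D$ of $\Phi_0$, and splitting according to the position $l$ of the $D$-th success, we also get
$$P_0\cdot P(\Lambda\ge D)\le\frac{(1-q)^D}{\binom pDq^D}\sum_{l=D}^p\binom{l-1}{D-1}q^D(1-q)^{l-D}=\sum_{l=D}^pw_l(1-q)^l .$$
Adding the two inequalities proves the lemma. □

*Proof of Theorem 2*
If $m\le k$, the rows are fully independent. So let $p=m-n\ge2D$. Nondegeneracy holds almost surely, since each of its conditions involves at most $n+1$ rows.

Fix a set $B$ of $n$ rows. Its basic solution is a shadow vertex exactly when it is feasible and $\operatorname{conv}(a_i\mid i\in B)$ meets $\operatorname{lin}(u,v)$; see Borgwardt (1999, (25)–(28)). Let $I_B$ be the indicator of the second condition. Let $q\le\frac12$ be the $\mu$-measure of the restrictions that the basic solution violates. The joint distribution of $I_B$ and $q$ is the same as in the RSM, so
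$$E^\mu_{n+l,n}(S)=\binom{n+l}n\,E\big(I_B\,(1-q)^l\big)\qquad(l\ge0).$$

Given $u$, $v$ and the rows in $B$, the other $p$ rows are $2D$-wise independent. Apply Lemma 6 to their violation indicators and sum over $B$. Since $\binom{n+p}n/\binom{n+l}n\le(p/l)^n$, we obtain
$$E(S)\le E^\mu_{m,n}(S)+\sum_{l=D}^pw_l\Big(\frac pl\Big)^nE^\mu_{n+l,n}(S).$$
The $w_l$ form the distribution of the largest element $l^*$ of a random $D$-subset of $\{1,\dots,p\}$. Thus $P(p/l^*\ge x)\le x^{-D}$ for $x\ge1$, and
$$\sum_{l=D}^pw_l\Big(\frac pl\Big)^n\le1+\int_1^\infty nx^{n-1-D}\,dx=1+\frac n{D-n}.$$
This proves the first inequality of the theorem. The second follows from (2). □

## 7 Summary, consequences and open questions

Let $k^*(n)$ be the smallest $k$ for which $k$-wise independence implies (2) with three times Borgwardt's constant, for all $m$, all rotation symmetric $\mu$ and all prescribed planes. Theorem 2 gives $k^*(n)\le5n$. Allowing a larger constant replaces $5$ by any fixed number above $3$. Theorem 1 gives $k^*(n)\ge(1-o(1))n$, and this remains true if $n^2$ in (2) is replaced by any polynomial.

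Theorem 1 also restricts possible proofs. No polynomial bound for the shadow on a prescribed plane can be deduced from the joint distributions of $(1-\varepsilon)n$ restrictions alone. This applies to the median of $S$ as well as to its mean.

Several questions remain open.

- We have not located the threshold between $n$ and $3n$. Lemma 4 fails for $k\ge n$, so a higher lower bound needs another way of hiding the cube.
- The exponent $1/200$ has not been optimized, and we give no efficient method for sampling the hard distribution.
- The construction uses the independence of the columns of a Gaussian matrix. We have no corresponding example for the uniform distribution on the sphere.
- Our distribution is adapted to the plane. If $u$ and $v$ are random and independent of all restrictions jointly, Theorem 2 still applies, but Theorem 1 says nothing.

## APPENDIX

Here we supply the two postponed proofs.

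*Proof of Lemma 2*
Let $\bar A=[\,b,\ \Xi\,]$, with rows $\bar a_i^T$. By (G1), w.h.p. $\|\bar A\|\le C\sqrt n$. By (G2) and $m\ge(2+\varepsilon)n$, w.h.p.
$$\max_i\bar a_i^Tx\ge c|x|\qquad\text{for all }x\in\mathbb R^N. \tag{10}$$
So the origin lies in the interior of the convex hull of the $\bar a_i$, and the program is feasible. By general position it has a strictly optimal basis.

**(a)** From (10) we get $t=\max_i(b_i-\xi_i^Tw)\ge c\sqrt{1+|w|^2}$. From (G4) we get $|\lambda|\le C/\sqrt n$, and hence $t=b^T\lambda\le C$.

**(b)** The vector $\lambda/t$ is the vector of optimal multipliers for $\max\{e_1^Tx\mid\bar Ax\le\mathbf 1\}$. Replace $e_1$ by an independent standard Gaussian objective $g$, and call the multipliers $\zeta$. By rotation symmetry, $\zeta/|g|$ is distributed as $\lambda/t$. Call a basic index *small* if $\zeta_i\le\kappa:=Ln^{-3/2}\ln n$. It suffices to show that w.h.p. at least $L$ indices are small.

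Fix $\bar A$ satisfying (10) and $\|\bar A\|\le C\sqrt n$. For each feasible basis $B$, the event that $B$ is optimal with multipliers $\zeta$ has a density proportional to $\exp(-|\bar A_B^T\zeta|^2/2)$ on the positive orthant.

Let $\mathcal E$ be the event that $|g|\le2\sqrt n$ and fewer than $L$ indices are small. On $\mathcal E$ we have $\sum_i\zeta_i\le C\sqrt n$ by (10), and $|\bar Ag|\le Cn$. So at least $N/2$ basic indices are *movable*, in the sense that
$$\zeta_i\le C/\sqrt n\qquad\text{and}\qquad|\bar a_i^Tg|\le C\sqrt n .$$
Replacing a movable $\zeta_i$ by any value in $[0,\kappa]$ changes $|g|^2$ by at most $C$, and it leaves at most $L$ small indices. Integration in the coordinate $\zeta_i$ gives
$$P(\mathcal E,\ i\text{ movable})\le\frac C{\kappa\sqrt n}\,P(i\text{ small, and at most }L\text{ indices small}).$$
Summing over $i$ yields $\frac N2P(\mathcal E)\le CL/(\kappa\sqrt n)$. Therefore $P(\mathcal E)\le C/\ln n$.

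**(c)** Apply (G3) with $l=\lceil n^{0.6}\rceil+1$ to all $N\times N$ submatrices of $\bar A$. There are at most $2^m$ of them, so w.h.p. each has $l$ singular values below $Cn^{0.1}$. Since $M_B$ differs from $\bar A_B$ in one column, it has at least $l-1$ such singular values. □

*Proof of Lemma 5*
Put $\Omega=n^{0.505}$ and $\Omega'=(2r+1)\Omega$. The Fejér kernel $K_a(x)=(1-\cos ax)/(\pi ax^2)$ is a probability density. Its Fourier transform is $(1-|\xi|/a)_+$, and its total variation is $O(a)$. Consider the de la Vallée Poussin kernel
$$\phi_1=\frac{\Omega'K_{\Omega'}-\Omega K_\Omega}{\Omega'-\Omega}.$$
Its Fourier transform is a trapezoid that equals $1$ on $[-\Omega,\Omega]$. It satisfies $\int|\phi_1|\le1+1/r$, and its total variation $\mathrm{TV}$ is at most $Cr\Omega$. Put $\phi(x)=\prod_{l=1}^r\phi_1(x_l)$.

For any grid of intervals $Q_1$ of length $\delta$,
$$\sum_{Q_1}\delta\sup_{Q_1}|\phi_1|\le1+\frac1r+\delta\,\mathrm{TV},\qquad\sum_{Q_1}\delta\operatorname*{osc}_{Q_1}\phi_1\le\delta\,\mathrm{TV}.$$
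We have $\int\phi=1$, and $\varrho$ has mean value $1$ on every cube $Q$. Changing one coordinate at a time therefore gives
$$|\varrho*\phi(x)-1|\le\sum_Q\delta^r\operatorname*{osc}_{x-Q}\phi\le r\,\delta\,\mathrm{TV}\,\Big(1+\frac1r+\delta\,\mathrm{TV}\Big)^{r-1}\le Cr^2\Omega\delta=:\eta .$$
Here $\eta=O(n^{-0.005})$. It follows that $\nu\ge(1-\eta)\varrho+1-(1-\eta)(1+\eta)\ge(1-\eta)\varrho$.

For the second claim, let $\gamma_1$ be the one-dimensional factor of $\gamma$. The Fourier transform of $\gamma_1-\gamma_1*\phi_1$ is $e^{-c_2^2\xi^2/2}(1-\hat\phi_1(\xi))$, which vanishes on $[-\Omega,\Omega]$. This function and its second distributional derivative have total mass at most $Ce^{-c\Omega^2}$. Hence
$$|\gamma_1(x)-\gamma_1*\phi_1(x)|\le\frac{Ce^{-c\Omega^2}}{1+x^2}.$$
In particular, both $\gamma_1$ and $|\gamma_1*\phi_1|$ are at most $C/(1+x^2)$. Changing one factor at a time gives
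$$|\gamma(x)-\gamma*\phi(x)|\le C^re^{-c\Omega^2}\prod_{l=1}^r\frac1{1+x_l^2}.$$
Finally, $\nu*\gamma-1=(1-\eta)\,\varrho*(\gamma-\gamma*\phi)$. Summing over the cubes bounds its absolute value by $C^re^{-c\Omega^2}\le\exp(-cn^{1.01})$. □
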